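\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}

\title{Approximately Stable BAR Nash Equilibria in Anonymous Games: Existence and Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the existence theorem for BAR Nash Equilibrium (BARNE) of Reynouard, Laraki and Gorelkina, whose equilibrium is tied to exact numbers of Byzantine, altruistic and rational agents. We keep their convexity, compactness, continuity and concavity assumptions, normalise payoffs to $[0,1]$, and suppose that agents affect one another anonymously through $k$ possible messages. With $g$ rational agents and any number of Byzantine agents, we prove that a single profile is a $3(k\delta^2/g)^{1/3}$-approximate BARNE under every change of type of at most $\delta$ agents. For symmetric strategies in finite symmetric games, this error, capped at $1$, is optimal up to an absolute constant for all $k\ge2$ and $g,\delta\ge1$. The lower bound uses at least $500(g+\delta)$ Byzantine agents. Around a population with no Byzantine agent, we show that $O\bigl(k\delta^2/(\eps\ln(1+k\eps^2))\bigr)$ rational agents suffice for error $\eps$ in finite symmetric games, against order $k\delta^2/\eps^3$ in general.
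\end{abstract}

\section{Introduction}

The designer of a distributed protocol seldom knows how many participants are faulty, how many run the prescribed code, and how many pursue their own profit. An incentive guarantee is therefore most useful when it survives a miscount. The BAR model \cite{BAR} describes these three populations: Byzantine, Altruistic and Rational.

Reynouard, Laraki and Gorelkina \cite{RLG} introduced the BAR Nash Equilibrium (BARNE), in which each rational agent maximises the payoff it can guarantee against the Byzantine agents. Their Theorem~1 gives a BARNE in every compact, continuous, concave game, and a symmetric one if the game is symmetric.\footnote{Existence results for max-min players also appear in robust game theory \cite{AB}.} That equilibrium depends on the exact composition of the population. They call a BARNE \emph{locally stable} if it persists when the composition changes slightly, and they obtain this property in particular blockchain games. Their existence theorem does not provide it. Exact robustness is scarce in general: the notion of \cite{ADGH} often fails to exist, and Vasal and Berry \cite{VB} obtain fault-tolerant equilibria of anonymous games under additional conditions on best replies.

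We show that in anonymous games the existence theorem extends to local stability, at the price of an error that vanishes as the number of rational agents grows. We then determine the worst-case order of this error in all of its parameters.

The closest earlier work concerns large games. Following Kalai's study of their robustness \cite{Kalai}, Gradwohl and Reingold \cite{GR} quantified the resilience of large anonymous games to Byzantine faults. The idea that a randomising crowd conceals faulty agents should be credited to them. Smoothing an anonymous game by uniform trembles was used in \cite{GT,CDS}. Peretz, Schreiber and Schulte-Geers \cite{PSS} showed that, with $n$ players and $k$ actions, trembles of probability $\eta$ reduce one player's influence to order $\sqrt{k/(\eta n)}$. Our existence proof carries this technique over to max-min payoffs, and for finite games its order of magnitude can also be derived from their estimate.

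That estimate concerns one way of building equilibria. It leaves open whether a strategy tailored to the game could do better, and the main novelty of this paper is the answer. When Byzantine agents are numerous, no symmetric strategy does better in the worst case. Near a fault-free population, trembles that imitate the attack do.

\paragraph{Our contributions}
First, we extend the existence theorem of \cite{RLG}, for payoffs in $[0,1]$ and $g$ rational agents:
\begin{itemize}
\item If agents interact anonymously through $k$ messages, some profile remains an $\eps$-BARNE when any $\delta$ agents change type, with $\eps=3(k\delta^2/g)^{1/3}$ (Theorem~\ref{thm:exist}). The case $\delta=0$ is the original theorem.
\item For all $k\ge2$ and $g,\delta\ge1$, and any number $f\ge500(g+\delta)$ of Byzantine agents, some finite symmetric game forces every symmetric strategy to have error of order at least $\min\{1,(k\delta^2/g)^{1/3}\}$ (Theorem~\ref{thm:opt}).
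\end{itemize}
Second, we study stability around $f=0$ in finite symmetric games:
\begin{itemize}
\item We reduce the sufficient number of rational agents from order $k\delta^2/\eps^3$ to order $k\delta^2/(\eps\ln(1+k\eps^2))$. This removes the dependence on $k$ when $k\le\eps^{-2}$ (Theorem~\ref{thm:few}).
\item For small $\eps$, this order is optimal when $4\le k\le\eps^{-2}$, and also when $k\ge\eps^{-3}$ and $\delta\ge2100\ln k$ (Theorem~\ref{thm:fewopt}).
\end{itemize}

\section{BAR Model and Approximate Equilibria}

\subsection{Model Primitives}

The agents $N=\{1,\dots,n\}$ share a strategy space $T$, which contains the prescribed protocol $\tau$. Agent $i$ has payoff $u_i:T^n\to[0,1]$. Agents are partitioned into Byzantine agents $F$, who may play anything, rational agents $G$, and honest agents $H$, who play $\tau$. These sets have sizes $f$, $g$ and $h$.

A \emph{count vector} on a finite set $A$ records how often each element occurs in a list. Its \emph{size} is the length of the list. We write $\Delta(A)$ for the distributions on $A$ and $\TV$ for total variation distance.

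\begin{definition}
The game is \textbf{$k$-anonymous} if there are a set $A$ of $k$ messages, a continuous affine map $m:T\to\Delta(A)$ and $[0,1]$-valued functions $\varphi_i$ such that
\[
u_i(s)=\E\,\varphi_i(s_i,Y),
\]
where $Y$ is the count vector of messages drawn independently from the distributions $m(s_j)$, $j\ne i$.
\end{definition}

A game is \emph{symmetric} if relabelling the agents relabels their payoffs accordingly. By a \emph{finite symmetric game with $k$ actions} we mean its mixed extension: $T=\Delta(A)$, and an agent playing $a\in A$ receives $\varphi(a,y)$ when the others' actions have count vector $y$. Such a game is $k$-anonymous.

There may be fewer messages than actions. In the endorsement game of \cite{RLG}, with a fixed probability that the block is valid, an agent affects the others only through whether it would endorse a valid block and whether it would endorse an invalid one. Its six pure strategies thus produce four messages.

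\subsection{Locally Stable $\eps$-BARNE}

A profile $s\in T^n$ specifies what each agent plays if it is rational. For $i\in G$, the payoff guaranteed by $t\in T$ is
\[
v_i^{F,G}(t,s)=\min_{z_F\in T^f}u_i\bigl(z_F,\,t,\,s_{G\setminus\{i\}},\,\tau^h\bigr).
\]

\begin{definition}
Let $\eps\ge0$ and let $\delta\ge0$ be an integer. The profile $s$ is
\begin{enumerate}
\item an \textbf{$\eps$-BARNE} at $(F,G)$ if $v_i^{F,G}(s_i,s)\ge v_i^{F,G}(t,s)-\eps$ for all $i\in G$ and $t\in T$;
\item a \textbf{$\delta$-stable $\eps$-BARNE} at $(F,G)$ if it is an $\eps$-BARNE at every $(F',G')$ obtained by changing the types of at most $\delta$ agents.
\end{enumerate}
In a symmetric game, a strategy $\sigma\in T$ has one of these properties at $(f,g)$ if $\sigma^n$ has it at sets $F,G$ of these sizes.
\end{definition}

Moving from $(f,g)$ to $(f+x,g+y)$ requires $\max\{|x|,|y|,|x+y|\}$ changes of type. So for $\eps=0$ the symmetric notion is the local stability of \cite[Definition~3]{RLG} for this norm.

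\subsection{Existence}

\begin{theorem}\label{thm:exist}
Suppose that (1) $T$ is a convex compact subset of a Hausdorff topological vector space, (2) every $u_i:T^n\to[0,1]$ is continuous, (3) every $u_i$ is concave in $s_i$, and (4) the game is $k$-anonymous. Then for all disjoint $F,G$ with $g\ge1$ and every integer $\delta\ge0$, there is a $\delta$-stable $\eps$-BARNE at $(F,G)$ with
\[
\eps=3\left(\frac{k\delta^2}{g}\right)^{1/3}.
\]
Moreover, if the game is symmetric, the profile can be taken of the form $\sigma^n$. Assumption (4) is not needed when $\delta=0$.
\end{theorem}

Hence $\delta=0$ returns the exact BARNE of \cite[Theorem~1]{RLG}.\footnote{In that case only the payoffs of agents in $G$ matter, and continuous payoffs can always be rescaled to $[0,1]$.} For fixed $k$ and $\eps$, the radius of stability is of order $\sqrt g$, whatever the numbers of Byzantine and honest agents.

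The proof uses the following estimate, in which $X_J$ is the count vector of $J$ independent draws from $p\in\Delta(A)$.

\begin{lemma}\label{lem:one}
Let $q\in\Delta(A)$ satisfy $q_a\le kp_a$ for all $a$, and let $b$ be the count vector of one further independent draw from $q$. Then
\[
\TV(X_J+b,\,X_{J+1})\le\frac12\sqrt{\frac{k-1}{J+1}}.
\]
\end{lemma}

\begin{proof}
Insert the draw from $q$ at a uniformly random position among the others. With respect to $J+1$ independent draws from $p$, the resulting list has density $L=\frac1{J+1}\sum_j q_{a_j}/p_{a_j}$. This has mean $1$ and variance $(\sum_a q_a^2/p_a-1)/(J+1)\le(k-1)/(J+1)$. The distance between the lists is $\frac12\E|L-1|$, and passing to counts cannot increase it.
\end{proof}

We also use Ky Fan's inequality \cite{Fan}. Let $K$ be a nonempty convex compact subset of a Hausdorff topological vector space, and let $\Psi:K^2\to\mathbb R$ be continuous, concave in its second argument and zero on the diagonal. Then some $s\in K$ satisfies $\Psi(s,t)\le0$ for all $t\in K$.

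\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $\eta=\eps/3$. We may assume $\eta<1$, so that $k\delta\le k\delta^2<g$. For each message $a$ choose a strategy maximising $m(\cdot)_a$, and let $t^\circ$ be the average of these $k$ strategies. Then $p=m(t^\circ)$ satisfies $m(t)\le kp$ for every $t\in T$. (If $\delta=0$, take any $t^\circ$.) Let $T_\eta=(1-\eta)T+\eta t^\circ$.

For every $i\in N$ write $v_i=v_i^{F\setminus\{i\},\,G\cup\{i\}}$. This function is continuous, and concave in its first argument. Apply Ky Fan's inequality on $T_\eta^n$ to
\[
\Psi(s,t)=\sum_{i\in N}\bigl(v_i(t_i,s)-v_i(s_i,s)\bigr).
\]
We obtain $s\in T_\eta^n$ such that each $s_i$ maximises $v_i(\cdot,s)$ on $T_\eta$. By concavity, for all $t\in T$,
\begin{equation}\label{eq:base}
v_i(s_i,s)\ge v_i\bigl((1-\eta)t+\eta t^\circ,s\bigr)\ge v_i(t,s)-\eta .
\end{equation}
This settles the case $\delta=0$.

Now let $\delta\ge1$, let $(F',G')$ arise from at most $\delta$ changes, and fix $i\in G'$. Let $C$ be the set of agents other than $i$ whose type changed, and let $G_0=G\setminus(C\cup\{i\})$, so that $|G_0|+1\ge g-\delta$. Since $m$ is affine, each agent of $G_0$ can be viewed as \emph{trembling} with probability $\eta$, in which case it draws its message from $p$. The number $J$ of trembling agents is binomial, so
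\[
\E\frac1{J+1}=\frac{1-(1-\eta)^{|G_0|+1}}{\eta(|G_0|+1)}\le\frac1{\eta(g-\delta)}.
\]

Take any profile in which $G_0$ follows $s$, and replace the strategy of one agent of $C$ by $t^\circ$. Condition on the set of trembling agents, and on all messages except theirs and that of the replaced agent. By Lemma~\ref{lem:one} and Jensen's inequality, $u_i$ changes by at most
\[
\frac12\sqrt{\frac{k-1}{\eta(g-\delta)}}\le\frac12\sqrt{\frac{k}{\eta g}}=\frac{\eta}{2\delta},
\]
where the inequality uses $k\delta<g$. Replacing all of $C$ changes $u_i$ by at most $\eta/2$. Two such profiles that agree outside $C$ therefore give $i$ payoffs within $\eta$ of each other.

Agents outside $C\cup\{i\}$ kept their types. Taking minima thus gives $|v_i^{F',G'}(t,s)-v_i(t,s)|\le\eta$ for all $t$. Together with \eqref{eq:base}, this shows that $i$ gains at most $3\eta$ by deviating at $(F',G')$.

If the game is symmetric, fix $i\in G$ and apply Ky Fan's inequality on $T_\eta$ to $\Psi(\sigma,t)=v_i(t,\sigma^n)-v_i(\sigma,\sigma^n)$. The same argument bounds the gain of $i$ whenever $i$ remains rational. By symmetry, a rational agent's gain depends only on $(f',g')$. Every such pair with $g'\ge1$ that is reachable by $\delta$ changes is reachable without changing the type of $i$, which completes the proof.
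\end{proof}

\begin{example}
Anonymity cannot be dropped. Let the actions be $0$ and $1$, with $\tau=0$ and $G=N$. Agent $2$ earns $1$ for playing $1$, agent $1$ earns $1$ for matching agent $2$, and all other payoffs are $0$. Suppose $s$ is a $1$-stable $\frac14$-BARNE. Then agent $2$ plays $1$ with probability at least $\frac34$. Since agent $2$ may turn honest, agent $1$ plays $0$ with probability at least $\frac34$. But then, when agent $2$ is rational, agent $1$ gains at least $\frac38$ by playing $1$. So no such profile exists, however large $g$ is.
\end{example}

\section{Analysing the Cost of Stability}

\subsection{Can the rate be improved?}

The trembles of Theorem~\ref{thm:exist} take no account of the payoffs. The next result shows that they are nevertheless optimal in the worst case. We have not tried to optimise its constants.

\begin{theorem}\label{thm:opt}
Let $k\ge2$, $g\ge1$, $\delta\ge1$, $f\ge500(g+\delta)$ and $n\ge f+g+\delta$ be integers, and let
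\[
\eps=10^{-7}\min\Bigl\{1,\bigl(k\delta^2/g\bigr)^{1/3}\Bigr\}.
\]
There is a finite symmetric game with $n$ agents, $k$ actions, payoffs in $[0,1]$ and a pure protocol $\tau$ in which no strategy $\sigma$ is an $\eps$-BARNE at both $(f,g)$ and $(f+\delta,g)$. In particular, no strategy is a $\delta$-stable $\eps$-BARNE at $(f,g)$.
\end{theorem}

Hence the worst-case error of a $\delta$-stable symmetric strategy is
\[
\Theta\bigl(\min\{1,(k\delta^2/g)^{1/3}\}\bigr),
\]
with absolute constants. Since $n$ is free, the Byzantine agents may be an arbitrarily small fraction of the population, although they outnumber the rational agents.

Appendix~\ref{app:opt} contains the proof. For large $k$, the game has two main actions and about $k/2$ pairs of rarely played actions. The Byzantine agents single out a pair by massing on one of its members, and the damage they cause depends on the imbalance within that pair. Rational agents could blunt the effect of $\delta$ further attackers by making every pair noisy, but that costs too much probability. They could instead unbalance a pair themselves, so that the damage is already maximal, but the game then rewards a deviation to the less played member of that pair.

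\subsection{When do fewer rational agents suffice?}

A $\delta$-stable strategy at $(0,g)$ tolerates any number of Byzantine agents up to $\delta$, which is the usual form of a fault tolerance guarantee. In this case there is no large coalition to single out a pair, and Theorem~\ref{thm:exist} can be improved by directing part of the trembles at the most harmful attacks.

\begin{theorem}\label{thm:few}
Consider a finite symmetric game with $k$ actions and payoffs in $[0,1]$. Let $\delta\ge1$ and $0<\eps\le1$. If
\[
n\ge g\ge\frac{130\,k\delta^2}{\eps\ln(1+k\eps^2)},
\]
then some strategy $\sigma$ is a $\delta$-stable $\eps$-BARNE at $(0,g)$.
\end{theorem}

We need a version of Lemma~\ref{lem:one} for several correlated draws. It is an instance of the second-moment method for mixtures in hypothesis testing \cite{IS}.

\begin{lemma}\label{lem:many}
Let $p$ have full support. Let $b$ be a random count vector of size $r\ge1$, independent of $X_J$, and let $b'$ be an independent copy of $b$. Then
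\[
4\,\TV(X_J+b,\,X_{J+r})^2\le\E\,e^{Q}-1,
\qquad Q=\frac1{J+1}\sum_a\frac{b_ab'_a}{p_a}.
\]
\end{lemma}

\begin{proof}
List the elements counted by $b$ as $c_1,\dots,c_r$. Place them in a list of length $J+r$ by an independent uniform injection $\iota$, and fill the other positions with draws from $p$. Let $L$ be the density of this list with respect to $J+r$ draws from $p$. The left side of the claim is at most $\E L^2-1$.

Using primes for an independent copy, put
\[
I=\{(j,j'):\iota(j)=\iota'(j')\},\qquad K_{jj'}=\one[c_j=c'_{j'}]/p_{c_j}.
\]
Integrating position by position gives
\[
\E L^2=\E\prod_{(j,j')\in I}K_{jj'}\le\E\sum_{S\subseteq I}\ \prod_{(j,j')\in S}K_{jj'}.
\]
A fixed set $S$ lies in $I$ with probability $0$ if it is not a matching. Otherwise the probability is $\prod_{l=0}^{|S|-1}(J+r-l)^{-1}\le(J+1)^{-|S|}$. Therefore
\[
\E L^2\le\E\prod_{j,j'}\Bigl(1+\frac{K_{jj'}}{J+1}\Bigr)\le\E\,e^Q.\qedhere
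\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put $J=g-\delta-1$, $h_0=\max\{n-g-\delta,0\}$ and $r=n-1-J-h_0$, so that $\delta\le r\le2\delta$. Since $k\delta^2/(\eps\ln(1+k\eps^2))\ge\delta$, we have $J+1\ge128k\delta^2/(\eps\ln(1+k\eps^2))$. Consequently
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{4kr^2}{\eps(J+1)}\le\frac18\ln(1+k\eps^2)\le\ln\Bigl(1+\frac{k\eps^2}8\Bigr).
\end{equation}

After at most $\delta$ changes of type, a rational agent faces $J$ rational agents, $h_0$ honest agents and $r$ remaining agents, whom we call \emph{free}. Let $W_\sigma(t,b)$ be the payoff of $t$ when the $J$ rational agents play $\sigma$ and the free agents' actions have count vector $b$. Let $W_\sigma(t)$ be its payoff when the free agents also play $\sigma$.

Let $B$ be the set of count vectors of size $r$. For $(t,\pi)\in\Delta(A)\times\Delta(B)$ define $\sigma=\sigma(t,\pi)$ by
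\[
\sigma_a=\Bigl(1-\frac\eps2\Bigr)t_a+\frac{\eps}{4k}+\frac\eps8\,\tau_a+\frac{\eps}{8r}\,\E_\pi b_a .
\]
Map $(t,\pi)$ to the set of pairs $(t',\pi')$ such that $t'$ maximises $W_\sigma(\cdot)$ and $\pi'$ minimises $\E_{\pi'}W_\sigma(\sigma,b)$. Both objectives are linear, with coefficients continuous in $(t,\pi)$. The correspondence thus has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. Fix it, together with its $\sigma$.

We claim that every random $b\in B$ with $\E b_a\le8r\sigma_a/\eps$ for all $a$ satisfies
\begin{equation}\label{eq:hide}
\bigl|\E W_\sigma(t',b)-W_\sigma(t')\bigr|\le\eps/4\qquad\text{for all }t'\in T.
\end{equation}
Apply Lemma~\ref{lem:many} with $p=\sigma$. From $\sigma_a\ge\eps/(4k)$ we get $0\le Q\le\Lambda$, while
\[
\E Q=\frac1{J+1}\sum_a\frac{(\E b_a)^2}{\sigma_a}\le\frac{8r^2}{\eps(J+1)}=\frac{2\Lambda}k.
\]
Convexity of the exponential and \eqref{eq:Lambda} give $\E e^Q-1\le2(e^\Lambda-1)/k\le\eps^2/4$. This proves \eqref{eq:hide}.

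Let $W^*=\max_{t'}W_\sigma(t')=W_\sigma(t)$. The claim applies to $b\sim\pi$. So whatever the free agents do, $\sigma$ earns at least
\[
\min_{b\in B}W_\sigma(\sigma,b)=\E_\pi W_\sigma(\sigma,b)\ge W_\sigma(\sigma)-\frac\eps4\ge W^*-\frac{3\eps}4 .
\]
Against a deviation, the Byzantine agents may play $\tau$. Every free agent then plays $\sigma$ or $\tau$, so the claim applies again and the deviation earns at most $W^*+\eps/4$. The gain from deviating is therefore at most $\eps$.
\end{proof}

Appendix~\ref{app:few} proves the following converse.

\begin{theorem}\label{thm:fewopt}
Let $k\ge4$, $g\ge2$, $\delta\ge1$, $n\ge g+\delta$ and $0<\eps\le10^{-7}$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $g\le10^{-18}\,\delta^2/\eps^3$;
\item[(b)] $\delta\ge2100\ln k$ and $g\le10^{-18}\,k\delta^2/(\eps\ln k)$.
\end{enumerate}
Then in some finite symmetric game with $n$ agents, $k$ actions, payoffs in $[0,1]$ and a pure protocol, no strategy $\sigma$ is an $\eps$-BARNE at both $(0,g)$ and $(\delta,g)$.
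\end{theorem}

Table~\ref{tab} collects the cases in which our upper and lower bounds meet.

\begin{table}[ht]
\centering
\caption{Number of rational agents that guarantees a $\delta$-stable symmetric $\eps$-BARNE in every finite symmetric game with $k$ actions, for $\eps\le10^{-7}$ and $\delta\ge1$}
\label{tab}
\medskip
\begin{tabular}{c|c|c}
Stability around & Range & Order of $g$\\ \hline
$(f,g)$, worst case over $f$ & $k\ge2$ & $k\delta^2/\eps^3$\\
$(0,g)$ & $4\le k\le\eps^{-2}$ & $\delta^2/\eps^3$\\
$(0,g)$ & $k\ge\eps^{-3}$, $\delta\ge2100\ln k$ & $k\delta^2/(\eps\ln k)$
\end{tabular}
\end{table}

\section{Conclusion}

In $k$-anonymous games, the hypotheses that yield a BARNE also yield an approximate BARNE that survives $\delta$ changes of type, with error $3(k\delta^2/g)^{1/3}$. For symmetric strategies, the worst-case dependence on $k$, $\delta$ and $g$ cannot be improved. Near a fault-free population, trembles that imitate the attack need fewer rational agents in finite symmetric games with many actions.

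Our bounds leave open how the error grows between $f=0$ and $f=500(g+\delta)$. They also leave open whether asymmetric profiles can do better than Theorem~\ref{thm:opt} allows for symmetric ones.

\appendix

\section{Games without a stable approximate BARNE}\label{app:opt}

The following conventions hold in both appendices.
\begin{itemize}
\item Payoffs lie in an interval of length $3$, and rescaling it to $[0,1]$ divides errors by $3$. From now on $\eps$ is the error \emph{before} rescaling, and $0<\eps\le10^{-6}$.
\item The protocol is action $0$, and payoffs ignore how many others play $0$. Adding copies of action $0$ changes no gain from deviating, so it suffices to use at most $k$ actions.
\item An \emph{attack} is the count vector $b$ of the Byzantine actions. Payoffs are multilinear, so pure attacks attain the minimum.
\end{itemize}

\subsection{A game with two actions}

\begin{lemma}\label{lem:two}
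If $g\ge1$, $g\eps^3\le2^{-15}\delta^2$ and $f\ge2g$, then some two-action game has no strategy that is an $\eps$-BARNE at both $(f,g)$ and $(f+\delta,g)$.
\end{lemma}

\begin{proof}
Put $w=\delta/(8\eps)$ and $M=\eps(g-1)+w/4$. Let $\chi(z)$ be $(M-z)/w$ truncated to $[-1,1]$. An agent who plays $1$ with probability $t$, while $y$ others play $1$, receives
\[
\begin{cases}
t & \text{if } y<g,\\
1 & \text{if } g\le y<f,\\
\chi(y-f)-t & \text{if } y\ge f.
\end{cases}
\]
Let the other rational agents play $1$ with probability $p$. Write $X\sim\mathrm{Bin}(g-1,p)$, $\mu=\E X$ and $\Phi_j=\E\chi(X+j)$.

Consider $f+j$ Byzantine agents, where $j\in\{0,\delta\}$. If fewer than $g$ of them play $1$, then $y<f$ and the payoff is at least $t$, with equality when none does. Otherwise $y\ge g$. On that range the payoff is nonincreasing in $y$, so it is smallest when all of them play $1$. Thus $t$ guarantees $\min\{t,\Phi_j-t\}$, and the best deviation from $p$ gains exactly $|p-\Phi_j^+/2|$, where $\Phi_j^+=\max\{\Phi_j,0\}$. Suppose for contradiction that
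\begin{equation}\label{eq:two}
|p-\Phi_j^+/2|\le\eps\qquad\text{for }j=0,\delta.
\end{equation}

The hypotheses give $w\ge256$ and $\eps g\le w^2/512$, hence $M+w/4\le w^2/256$. So whenever $\mu\le M+w/4$, the standard deviation of $X$ is at most $w/16$, and $|\Phi_0-\chi(\mu)|\le1/16$.

If $p\le\eps$, then $\mu\le M-w/4$ and $\Phi_0\ge3/16$, contradicting \eqref{eq:two}. So $p>\eps$, which gives $\mu\ge M-w/4$. By \eqref{eq:two} it also gives $\Phi_0,\Phi_\delta>0$, and therefore $\Phi_0-\Phi_\delta\le4\eps$.

Next, $\Phi_0$ is nonincreasing in $p$, and is negative at $\mu=M+w/4$. Hence $\mu\le M+w/4$. By Chebyshev's inequality, $|X-M|\le w/2$ with probability at least $15/16$. On this event $\chi(X)-\chi(X+\delta)=\delta/w=8\eps$, and elsewhere the difference is nonnegative. So $\Phi_0-\Phi_\delta\ge7.5\eps$, a contradiction.
\end{proof}

\subsection{A family of games with rare actions}

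Let $g\ge2$. The actions are $0$, $1$ and a set $R$ of \emph{rare} actions, grouped into $\ell\ge1$ pairs $\{a,\bar a\}$. A game in the family is specified by a \emph{damage} $d(y)\in[0,1]$ and by \emph{bonuses} $\beta_a(y)\in\{0,1\}$ for $a\in R$. These depend only on the rare coordinates of the others' count vector $y$. With $\kappa=1/2000$, the payoffs are
\begin{align*}
\varphi(0,y)&=\min\{1,\,y_1/(g-1)\}-d(y),\\
\varphi(1,y)&=\tfrac34-\tfrac32\,d(y),\\
\varphi(a,y)&=\varphi(0,y)+\kappa\bigl(\beta_a(y)-\tfrac23\bigr)\qquad(a\in R).
\end{align*}
Given $\sigma$, let $X$ be the count vector of $g-1$ independent draws from $\sigma$. For $a\in R$ write
\[
\partial_ay=y_a-y_{\bar a},\qquad D_a=\partial_aX,\qquad \nu_a=(g-1)(\sigma_a+\sigma_{\bar a}),
\]
and note that $\operatorname{Var}D_a\le\nu_a$. Let $V_f$ be the maximum of $\E\,d(X+b)$ over attacks $b$ of size $f$.

\begin{lemma}\label{lem:gadget}
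Let $\sigma$ be an $\eps$-BARNE at $(f,g)$ and at $(f+\delta,g)$. Suppose that
\begin{quote}
$(*)$ some attack $b^*$ of size $f$ attains $V_f$, has $b_1^*=0$, and satisfies $\beta_a(X+b^*)=\one[D_{\bar a}>0]$ for all $a\in R$.
\end{quote}
Then:
\begin{enumerate}
\item[(i)] some $a\in R$ has $\E D_a\ge0$ and $\nu_a\le12000\,\eps g/\ell$;
\item[(ii)] $V_{f+\delta}-V_f\le48\eps$;
\item[(iii)] for each $a\in R$, some attack $b$ of size $f$ satisfies both $\E\,d(X+b)>V_f-\kappa$ and $\E\beta_a(X+b)<0.7$.
\end{enumerate}
\end{lemma}

\begin{proof}
In either population, write $v(t)$ for the payoff guaranteed by $t$ and $V$ for the maximal expected damage. Put $U_0=\sigma_1-V$ and $U_1=\frac34-\frac32V$. An attack that maximises the damage without using action $1$ is worst for actions $0$ and $1$ simultaneously. Hence $v(t)=t_0U_0+t_1U_1$ whenever $t$ is supported on $\{0,1\}$. Let $\rho=\sum_{a\in R}\sigma_a$, and obtain $\sigma'$ from $\sigma$ by moving this mass to action $0$.

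(i) Label a pair so that $\sigma_a\ge\sigma_{\bar a}$. Given $X_a+X_{\bar a}$, the count $X_{\bar a}$ is binomial with parameter at most $\frac12$. So $x=\PP(D_{\bar a}>0)\le\frac12$, and
\[
\sigma_a\PP(D_{\bar a}>0)+\sigma_{\bar a}\PP(D_a>0)\le\sigma_ax+\sigma_{\bar a}(1-x)\le\tfrac12(\sigma_a+\sigma_{\bar a}).
\]
Evaluating $\sigma$ against $b^*$ at $(f,g)$ therefore gives $v(\sigma)\le v(\sigma')-\kappa\rho/6$. Thus $\rho\le6\eps/\kappa=12000\eps$. Take the pair of least mass, and let $a$ be its more likely member.

(ii) The payoff of $\sigma$ never exceeds that of $\sigma'$ by more than $\kappa\rho/3\le2\eps$. So in both populations,
\begin{equation}\label{eq:prime}
v(t)\le v(\sigma')+3\eps\qquad\text{for all }t.
\end{equation}
We have $U_1-U_0=\theta-\sigma_1$, where $\theta=\frac34-\frac12V\in[\frac14,\frac34]$. If $\theta>\sigma_1$, then \eqref{eq:prime} for action $1$ gives $(1-\sigma_1)(\theta-\sigma_1)\le3\eps$, and $1-\sigma_1\ge\frac14$. Otherwise \eqref{eq:prime} for action $0$ gives $\sigma_1(\sigma_1-\theta)\le3\eps$, and $\sigma_1\ge\frac14$. In both cases $|\theta-\sigma_1|\le12\eps$. The two values of $\theta$ thus differ by at most $24\eps$, which proves (ii).

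(iii) At $(f,g)$, the last two bounds give $v(a)\le U_0+15\eps$. Let $b$ be a worst attack against $a$. The first term of $\varphi(0,X+b)$ has expectation at least $\sigma_1$, so
\[
\bigl(V_f-\E\,d(X+b)\bigr)+\kappa\,\E\beta_a(X+b)\le\tfrac23\kappa+15\eps<0.7\kappa .
\]
Both terms on the left are nonnegative, and (iii) follows.
\end{proof}

From now on, let $w=\delta/(48000\eps)$, so that $\delta\le w/2$. Let $\psi(z)$ be $0.9+z/(10w)$ truncated to $[0,1]$. It is nondecreasing, and affine on $[-9w,w]$, so
\begin{equation}\label{eq:slope}
\psi(z+\delta)-\psi(z)=4800\eps\qquad\text{for }-9w\le z\le w/2.
\end{equation}
Direct substitution also shows that
\begin{equation}\label{eq:light}
g\eps^3\le10^{-16}\ell\delta^2\quad\Longrightarrow\quad12000\,\eps g/\ell\le w^2/100.
\end{equation}

\subsection{The game with many Byzantine agents}

\begin{lemma}\label{lem:pairs}
If $g\ge2$, $g\eps^3\le10^{-16}\ell\delta^2$ and $f\ge4g+19w$, then some game with $2\ell+2$ actions has no strategy that is an $\eps$-BARNE at both $(f,g)$ and $(f+\delta,g)$.
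\end{lemma}

\begin{proof}
Take the game of the family with
\[
d(y)=\max_{a\in R}\psi(\partial_ay-f),\qquad
\beta_{\bar a}(y)=\one\bigl[\,0<\partial_ay<f/2\ \text{ or }\ \partial_ay>f\,\bigr],
\]
and suppose that $\sigma$ is an $\eps$-BARNE at both points.

\emph{Step 1: the form of an attack.} Call $a\in R$ a \emph{target} of $b$ if $\partial_ab>f-g-9w$. If $a$ is not a target, then $\psi(\partial_a(X+b)-f)=0$ surely. An attack of size at most $f+\delta$ has at most one target, because $2(f-g-9w)\ge f+\delta$. So an attack with no target causes no damage, and an attack with target $a$ has
\[
d(X+b)=\psi(D_a-s),\qquad s=f-\partial_ab.
\]
It follows that $V_{f+j}=\max_a\E\psi(D_a+j)$ for $j=0,\delta$, attained when all Byzantine agents play one rare action. For $j=0$ this attack satisfies $(*)$, since $D_a+f>f/2$ surely. Lemma~\ref{lem:gadget} therefore applies. Write $V=V_f$.

\emph{Step 2: the damage is large.} By (i) and \eqref{eq:light}, some $D_a$ has nonnegative mean and standard deviation at most $w/10$. As $\psi$ is $1/(10w)$-Lipschitz, $V\ge\psi(0)-0.01=0.89$.

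\emph{Step 3: some pair is unbalanced.} Let $a_0$ attain $V$. By (ii) and \eqref{eq:slope}, $\PP(-9w\le D_{a_0}\le w/2)\le0.01$. Since $\psi$ vanishes below $-9w$, we get $\PP(D_{a_0}>w/2)\ge V-0.01$.

Let $s^*$ be the largest integer for which some $c\in R$ has
\[
\PP(D_c>s^*)\ge V-0.01,
\]
and fix such a $c$. Then $\lfloor w/2\rfloor\le s^*<g$, and $\PP(D_c>w/2)\ge\PP(D_c>s^*)\ge0.88$.

\emph{Step 4: action $\bar c$ violates (iii).} We show that every attack $b$ of size $f$ has expected damage at most $V-\kappa$, or has $\E\beta_{\bar c}(X+b)\ge0.88$. This is clear if $b$ has no target. Otherwise let $a$ be its target and $s=f-\partial_ab\ge0$.
\begin{itemize}
\item \emph{Case $s>s^*$.} Then $s>w/2$, and for every $z$,
\[
\psi(z-s)\le0.95\,\psi(z)+0.05\cdot\one[z>s].
\]
For $z>s$ this follows from $\psi(z-s)\le\psi(z)\le1$. For $z\le s$, either $\psi(z-s)=0$, or $z-s\in(-9w,0]$ and $\psi(z)\ge\psi(z-s+w/2)=\psi(z-s)+0.05$; the inequality holds in both cases. By the maximality of $s^*$, the expected damage is at most $0.95V+0.05(V-0.01)=V-\kappa$.

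\item \emph{Case $a=\bar c$.} Since $\psi(-w/2)=0.85$, the expected damage is at most $\E\psi(-D_c)\le1-0.15\cdot0.88=0.868<V-\kappa$.

\item \emph{Case $s\le s^*$ and $a=c$.} Whenever $D_c>s^*$, we have $\partial_c(X+b)=D_c+f-s>f$. So $\E\beta_{\bar c}(X+b)\ge0.88$.

\item \emph{Case $s\le s^*$ and $a\notin\{c,\bar c\}$.} Only $f-b_a\le s$ Byzantine agents play actions other than $a$, so $|\partial_cb|\le s^*$. Whenever $D_c>s^*$, we have $0<\partial_c(X+b)<2g\le f/2$. Again $\E\beta_{\bar c}(X+b)\ge0.88$.
\end{itemize}
These cases are exhaustive, so (iii) fails for $\bar c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take the unscaled error to be
\[
\eps=10^{-6}\min\{1,(k\delta^2/g)^{1/3}\},
\]
which exceeds three times the error in the statement. Then $g\eps^3\le10^{-18}\min\{g,k\delta^2\}$. If $k\le3$ or $g=1$, Lemma~\ref{lem:two} applies.

Otherwise put $\ell=\lfloor k/2\rfloor-1\ge k/5$, so that $2\ell+2\le k$ and $g\eps^3\le10^{-16}\ell\delta^2$. Moreover $w\le21\max\{\delta,(g\delta/k)^{1/3}\}\le21(g+\delta)$. Hence $f\ge4g+19w$, and Lemma~\ref{lem:pairs} applies.
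\end{proof}

\section{Games with few Byzantine agents}\label{app:few}

\begin{proof}[Proof of Theorem~\ref{thm:fewopt}]
Pass to the unscaled error by tripling $\eps$. Then $\eps\le10^{-6}$, and hypothesis (a) or (b) holds with $10^{-16}$ in place of $10^{-18}$.

Use the family of Appendix~\ref{app:opt} with $\beta_{\bar a}(y)=\one[\partial_ay>0]$ and a damage specified below. Suppose that $\sigma$ is an $\eps$-BARNE at $(0,g)$ and $(\delta,g)$. The only attack of size $0$ is $b=0$. So $(*)$ holds, and Lemma~\ref{lem:gadget}(iii) gives $\PP(D_a>0)<0.7$ for all $a\in R$. If $\E D_a>2\sqrt{\nu_a}$, Chebyshev's inequality would give $\PP(D_a>0)>3/4$. Applying this to both members of each pair,
\begin{equation}\label{eq:balance}
|\E D_a|\le2\sqrt{\nu_a}\qquad\text{for all }a\in R.
\end{equation}

\emph{Case (a).} Take one pair $\{a,\bar a\}$ and $d(y)=\psi(\partial_ay)$. By (i), \eqref{eq:light} and \eqref{eq:balance}, $\E D_a^2\le5\nu_a\le w^2/20$. So $|D_a|\le w/2$ with probability at least $4/5$. Letting $\delta$ Byzantine agents play $a$, we get from \eqref{eq:slope} that $V_\delta-V_0\ge\frac45\cdot4800\eps$. This contradicts (ii).

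\emph{Case (b).} Take $\ell=\lfloor k/2\rfloor-1\ge k/5$ pairs, put $M=\delta^2/(2100\ln k)\ge\delta$, and let
\[
d(y)=\one\bigl[\text{some }a\in R\text{ has }\partial_ay\ge\delta/2\text{ and }y_{\bar a}\le M\bigr].
\]
We first bound $V_0$, treating each $a\in R$ in turn. If $\nu_a\le20M$, then $\E D_a\le2\sqrt{20M}\le\delta/4$. As $D_a-\E D_a$ is a sum of independent centred terms bounded by $2$, Bernstein's inequality gives
\[
\PP(D_a\ge\delta/2)\le\exp\Bigl(-\frac{\delta^2/32}{20M+\delta/6}\Bigr)\le\exp\Bigl(-\frac{\delta^2}{700M}\Bigr)=k^{-3}.
\]
If $\nu_a>20M$, then $\E X_{\bar a}=(\nu_a-\E D_a)/2\ge\nu_a/2-\sqrt{\nu_a}\ge5M$. Chernoff's bound gives $\PP(X_{\bar a}\le M)\le e^{-M}\le k^{-3}$. A union bound now yields $V_0\le k^{-2}\le1/16$.

Finally take $a$ as in (i), so that $\E D_a\ge0$ and $\nu_a\le60000\,\eps g/k\le M/4$. Markov's inequality gives $\PP(X_{\bar a}>M)\le1/4$. Chebyshev's inequality gives $\PP(D_a<-\delta/2)\le M/\delta^2\le1/4$. So if $\delta$ Byzantine agents play $a$, the damage is $1$ with probability at least $1/2$. Hence $V_\delta-V_0\ge7/16$, which again contradicts (ii).
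\end{proof}

\end{document}
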